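\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Correlation rounding in operator norm, and the simulation of\\ sum-of-squares by sublinear Sherali--Adams}
\author{Claude}
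\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two hierarchies of convex relaxations are commonly used to bound ground state energies and free energies: the Sherali--Adams hierarchy of linear programs, and the sum-of-squares hierarchy of semidefinite programs. Jain, Koehler and Risteski showed that $o(n)$ rounds of Sherali--Adams are asymptotically exact in the mean-field regime. We show that on \emph{every} instance, mean-field or not, $o(n)$ rounds of Sherali--Adams are asymptotically at least as strong as \emph{every constant level of sum-of-squares}.

Specifically, for fixed $d$ and $\delta>0$, each level-$\delta n$ Sherali--Adams solution is entrywise within $o(1)$ of an exact degree-$2d$ sum-of-squares solution. Hence linear programs of size $2^{o(n)}$ match constant-degree sum-of-squares, up to additive error $o(1)$, on each instance of each constraint satisfaction problem. The same holds for the free energy density of sparse Ising models at any temperature. No assumption is made on the coefficients of the sum-of-squares proof.

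The main tool is a new form of correlation rounding. We show that a Sherali--Adams solution of linear level has a reweighting whose covariance matrix, and whose cumulant matrices of every fixed order, are bounded in \emph{operator norm} independently of $n$.
\end{abstract}

\section{Introduction}

The basic quantities attached to a spin system are maxima over probability distributions $\mu$ on $\{\pm1\}^n$. The optimum of a constraint satisfaction problem (CSP) with objective $f$ is $\max_\mu \E_\mu f$, and the free energy of the Ising model with interaction matrix $J$ is
\[
\F=\max_\mu\Big[\sum_{i<j}J_{ij}\E_\mu[x_ix_j]+H(\mu)\Big].
\]
Upper bounds are obtained by replacing $\E_\mu$ with a \emph{pseudo-expectation} $\pE$, a linear functional which passes only some of the tests that a true expectation would pass. There are two standard choices of tests.
\begin{enumerate}
\item \emph{Sherali--Adams (SA)} at level $r$ asks that $\pE$ be nonnegative on nonnegative functions of $r$ variables. This is a linear program, and its size is $2^{o(n)}$ when $r=o(n)$.
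\item \emph{Sum-of-squares (SOS)} at degree $2d$ asks that $\pE[q^2]\ge0$ for every polynomial $q$ of degree $d$. This is a semidefinite program, and a single test may involve all $n$ variables.
\end{enumerate}

Jain, Koehler and Risteski \cite{JKR} proved that $o(n)$ rounds of SA compute $\F$ to within $o(n)$ whenever $\|J\|_F^2=o(n)$, which is the regime where the mean-field approximation is valid. Their proof conditions on $o(n)$ variables and then rounds to a product distribution. In this regime, semidefinite constraints have nothing left to add. Outside it, for example on graphs of bounded degree, rounding to a product distribution fails and neither hierarchy is exact.

We show that $o(n)$ rounds of SA nevertheless continue to subsume all constant levels of SOS. Our results are as follows.

\begin{enumerate}
\item \textbf{Rounding Sherali--Adams solutions to sum-of-squares solutions.} Write $x^S=\prod_{i\in S}x_i$.

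\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\epsilon,\delta\in(0,1)$, and let $n$ be sufficiently large. For every level-$\delta n$ SA pseudo-expectation $\pE$ on $\{\pm1\}^n$, there is a degree-$2d$ SOS pseudo-expectation $\pE'$ such that
\[
\big|\pE[x^S]-\pE'[x^S]\big|\le\epsilon\qquad\text{for all }|S|\le2d.
\]
\end{theorem}
The proof is in Section~\ref{s:main}. It uses a compactness argument, and we do not obtain an explicit bound on how large $n$ must be.

\item \textbf{Subexponential linear programs for CSPs and free energies.} The pseudo-expectation $\pE'$ does not depend on an objective, so the two hierarchies can be compared instance by instance. The relaxations below are defined in Section~\ref{s:cons}.

\begin{corollary}\label{cor:main}
Fix $d,k\ge1$, a finite alphabet $\Sigma$, and $B>0$. There is $r=r(n)=o(n)$ such that the following hold, with error terms that are uniform over instances.
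\begin{enumerate}
\item[(a)] If $k\le 2d$, every MAX-$k$-CSP instance $I$ over $\Sigma$, with $n$ variables and total weight $1$, satisfies
$\SA_r(I)\le\SOS_{2d}(I)+o(1)$.
\item[(b)] Every Ising model with $\sum_{i<j}|J_{ij}|\le Bn$ satisfies
$\F\le\F_{\SA,r}\le\F_{\SOS,2d}+o(n)$.
\end{enumerate}
\end{corollary}

\item \textbf{Correlation rounding in operator norm, at all orders.} Ordinary correlation rounding makes pairwise covariances small on average. We need control in every direction, and for products of variables as well as single variables. For nonempty $A,B\subseteq[n]$, let $\cK(A,B)$ be the joint cumulant of the $|A|+|B|$ variables $(x_i)_{i\in A},(x_j)_{j\in B}$. The block of $\cK$ indexed by singletons is the covariance matrix. Write $\|\hat f\|_1$ for the sum of the absolute values of the coefficients of a multilinear polynomial $f$.

\begin{theorem}\label{thm:round}
Fix $a\ge1$ and $\epsilon,\delta\in(0,1)$. There is $K=K(a,\epsilon,\delta)$ such that the following holds for large $n$. Let $\pE$ be a level-$\delta n$ SA pseudo-expectation, and let $f$ have degree at most $a$ and $\|\hat f\|_1\le1$. Then $\pE$ has a reweighting $y$, of level $\delta n/4$, such that $y(f)\le\pE[f]+\epsilon$ and
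\[
\big\|(\cK(A,B))_{1\le|A|,|B|\le a}\big\|_{\op}\le K,
\]
where the cumulants are those of $y$.
\end{theorem}
The proof is in Section~\ref{s:round}.
\end{enumerate}

\section{Background and related work}

\subsection{Linear versus semidefinite hierarchies}
At low levels SA is much weaker than SOS. Charikar, Makarychev and Makarychev \cite{CMM} showed that $n^{\Omega_\epsilon(1)}$ rounds are needed to approximate MAX-CUT within $1/2+\epsilon$, whereas degree-$2$ SOS achieves $0.878$ \cite{GW}. Kothari, Meka and Raghavendra \cite{KMR} extended this lower bound to general linear programs.

The closest earlier results to ours go in the opposite direction. O'Donnell and Schramm \cite{OS} showed that SA can certify spectral bounds on good expanders. Hopkins, Schramm and Trevisan \cite{HST} showed that $n^\alpha$ rounds beat the ratio $1/2$ on all graphs. They asked whether subexponential linear programs can match the finer semidefinite guarantees for MAX-CUT and for general $2$-CSPs. For size $2^{o(n)}$, a positive answer follows from the lowest levels of Corollary~\ref{cor:main}. Kothari and Lin \cite{KL} proved an approximate Cauchy--Schwarz inequality for SA, with an error that grows with the $\ell_1$ norms of the polynomials involved.

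Theorem~\ref{thm:main} applies to every instance and to every SOS proof of constant degree, and the polynomials squared in such a proof may have $\ell_1$ norm polynomial in $n$. The higher levels matter: constant-degree SOS refutes instances which fool the basic semidefinite program even after it is strengthened by any constant number of SA rounds \cite{RS,BBH}.

\subsection{Correlation rounding and reweighting}
Correlation rounding is due to Barak, Raghavendra and Steurer \cite{BRS} and Raghavendra and Tan \cite{RT}. Conditioning on $t$ variables reduces the average covariance to $O(1/\sqrt t)$, and \cite{JKR} showed that this rate is optimal. More general reweightings were used for SOS in \cite{BKS14,BKS17}. For true distributions, Eldan \cite{Eld} and Austin \cite{Aus} gave low-entropy decompositions into measures with small covariance or good concentration. We need a statement which holds for SA solutions, is quantified over all polynomials of a given degree, and leaves no exceptional directions.

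Our reweighting is the maximizer of a cubic form, and we use the second-order optimality condition at the maximum. This is reminiscent of the way hypercontractivity bounds maximal correlation in the work of Ahlswede and G\'acs \cite{AG}. Two steps of Section~\ref{s:main} also have classical models. Lemma~\ref{lem:clip} is a finite analogue of Kaplansky's density theorem. The separation into distant clusters in Proposition~\ref{prop:pos} follows the geometric method for many-body Schr\"odinger operators \cite{CFKS}.

\section{Technical tools}

\subsection{Hierarchies of convex relaxations}
We identify functions on $\{\pm1\}^n$ with multilinear polynomials, and write $\partial_S$ for the partial derivative in the variables of $S$. An \emph{$r$-junta} is a function of at most $r$ variables.

A \emph{level-$r$ SA pseudo-expectation} is a linear functional $y$ on polynomials of degree at most $r$, with $y(1)=1$, which is nonnegative on nonnegative $r$-juntas. On any $r$ variables it is the expectation under a true distribution. Suppose $w$ is a sum of nonnegative $s$-juntas and $y(w)>0$. Then $F\mapsto y(wF)/y(w)$ is an SA pseudo-expectation of level $r-s$, called a \emph{reweighting} of $y$.

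A \emph{degree-$2d$ SOS pseudo-expectation} is a linear functional $y$ on polynomials of degree at most $2d$, with $y(1)=1$ and $y(q^2)\ge0$ whenever $\deg q\le d$. We write a sum of such squares as $\|p\|^2$, where $p$ is a polynomial of degree at most $d$ with coefficients in a Euclidean space.

\subsection{Cumulants and the Wick expansion}
Let $y$ be any linear functional on polynomials of degree at most $2a$ on the cube, with $y(1)=1$. Its cumulants are the symmetric tensors $\kappa_b=\nabla^b\Phi(0)$, $1\le b\le2a$, where $\Phi(t)=\log y(e^{\langle t,x\rangle})$ is a truncated formal power series. Since $x_i^2=1$, we have $\partial_i^2\Phi+(\partial_i\Phi)^2=1$. Differentiating gives, for every tuple $\mathbf j$,
\begin{equation}\label{eq:bool}
\kappa(i,i,\mathbf j)=\one[\mathbf j\text{ is empty}]-\sum\kappa(i,\mathbf j')\,\kappa(i,\mathbf j''),
\end{equation}
where the sum is over all splittings of the positions of $\mathbf j$ into two possibly empty subtuples.

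Let $\cL$ be a symmetric matrix indexed by nonempty sets of size at most $a$. For $|S|,|T|\le a$, define
\[
\Gamma[\cL](S,T)=\sum_{j\ge0}\frac1{j!}\sum_{\substack{S=A_1\sqcup\dots\sqcup A_j\\ T=B_1\sqcup\dots\sqcup B_j}}\ \prod_{l=1}^j\cL(A_l,B_l),
\]
where all parts are nonempty. We call the pairs $(A_l,B_l)$ \emph{blocks}. For a family $c=(c_S)_{|S|\le a}$, let $(\Delta_jc)(A_1,\dots,A_j)$ be $c_{A_1\cup\dots\cup A_j}$ if the $A_l$ are disjoint and have total size at most $a$, and $0$ otherwise. Then
\begin{equation}\label{eq:gamma}
\Gamma[\cL]=\sum_{j=0}^a\frac1{j!}\,\Delta_j^{\top}\cL^{\otimes j}\Delta_j,\qquad\|\Delta_j\|_{\op}^2\le a^a.
\end{equation}
When the $c_S$ are vectors, $\langle c,Mc\rangle$ means $\sum_{S,T}M(S,T)\langle c_S,c_T\rangle$. The following identity is standard.

\begin{lemma}\label{lem:wick}
For $p$ of degree at most $a$, put $c_S=y(\partial_Sp)$. The map $p\mapsto c$ is a bijection, and
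\[
y(\|p\|^2)=\langle c,\Gamma[\cK]c\rangle .
\]
If $y$ is an SA pseudo-expectation of level $r$, every principal submatrix of $\Gamma[\cK]$ with at most $r/a$ rows is positive semidefinite.
\end{lemma}
\begin{proof}
Use formal variables with $s_i^2=t_i^2=0$, and define $P_S$ by $e^{\langle s,x\rangle-\Phi(s)}=\sum_Ss^SP_S(x)$. The polynomial $P_S$ involves only the variables in $S$ and has leading term $x^S$. Applying $\partial_i$ multiplies this series by $s_i$, and applying $y$ to it gives $1$. Hence $y(\partial_TP_S)=\one[S=T]$, and so $p=\sum_Sc_SP_S$. Next,
\[
\sum_{S,T}s^St^T\,y(P_SP_T)=e^{\Phi(s+t)-\Phi(s)-\Phi(t)}=\exp\sum_{A,B\ne\emptyset}\cK(A,B)s^At^B,
\]
so $y(P_SP_T)=\Gamma[\cK](S,T)$. Finally, a linear combination of at most $r/a$ of the $P_S$ is an $r$-junta.
\end{proof}

\subsection{Bounded polynomials and Littlewood's inequality}
For a tensor $\Theta$, let $\dn\Theta$ be the largest Euclidean norm of a slice obtained by fixing one index. For a symmetric matrix $\cL$ indexed by nonempty subsets of $[n]$, with standard basis vectors $e_A$, we use the analogous norm
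\[
\dn\cL^2=\max_{i\in[n]}\sum_{A\ni i}\|\cL e_A\|^2 .
\]
The next lemma is a form of Littlewood's mixed-norm inequality \cite{Lit}.

\begin{lemma}\label{lem:little}
Let $I$ be a finite set, and let $F$ be a $b$-linear map from $(\R^I)^b$ to a normed space, bounded by $1$ on vectors in $[-1,1]^I$. Split its arguments into groups and insert a tensor $\Theta^l$ in the $l$-th group. Then
\[
\|F(\Theta^1\otimes\Theta^2\otimes\cdots)\|\le2^{b/2}\prod_l\max_{i\in I}\|\Theta^l(i,\cdot)\|_2 .
\]
\end{lemma}
\begin{proof}
By duality, and by treating one group at a time, we may assume that $F$ is scalar and that there is one group. Then $|F(\Theta)|\le\max_i\|\Theta(i,\cdot)\|_2\sum_i\|F(e_i,\cdot)\|_2$. For independent random sign vectors $\sigma^2,\dots,\sigma^b$, the iterated Khintchine inequality gives
$\sum_i\|F(e_i,\cdot)\|_2\le2^{(b-1)/2}\,\E\sum_i|F(e_i,\sigma^2,\dots,\sigma^b)|\le2^{(b-1)/2}$.
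\end{proof}

For a family of vectors $c=(c_S)_{|S|\le d}$, put $\|c\|_\infty=\max_{u\in[-1,1]^n}\|\sum_Sc_Su^S\|$. By Parseval's identity, $\sum_S\|c_S\|^2\le\|c\|_\infty^2$. All graphs below have a loop at each vertex, and two sets are called \emph{adjacent} if some element of one is adjacent to some element of the other.

\begin{lemma}\label{lem:flat}
The following hold with constants $C$ depending only on $d$ and $D$.
\begin{enumerate}
\item[(a)] If $\dn\cL,\dn{\cL'}\le D$, then $|\langle c,(\Gamma[\cL]-\Gamma[\cL'])c\rangle|\le C\|c\|_\infty^2\dn{\cL-\cL'}$.
\item[(b)] Suppose $\dn{\kappa_b}\le D$ for $b\le d$. If $p$ has degree at most $d$ and $\|p\|\le1$ on the cube, then $c_S=y(\partial_Sp)$ satisfies $\|c\|_\infty\le C$.
\item[(c)] Let $G$ be a graph on $[n]$ of degree at most $D$, and let $\cM$ be the set of its nonempty cliques of size at most $d$. Define $c_j$ on $\cM^j$ to be $\Delta_jc$ on pairwise non-adjacent tuples and $0$ elsewhere. Then the $j$-linear map with coefficients $c_j$ is bounded by $C\|c\|_\infty$ on vectors in $[-1,1]^{\cM}$.
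\end{enumerate}
\end{lemma}
\begin{proof}
Let $c^{(b)}$ be the $b$-th derivative at $0$ of $u\mapsto\sum_Sc_Su^S$. Its entry at $(i_1,\dots,i_b)$ is $c_{\{i_1,\dots,i_b\}}$ if the indices are distinct, and $0$ otherwise. For $u^1,\dots,u^b\in[-1,1]^n$, the value $c^{(b)}(u^1,\dots,u^b)$ is the coefficient of $t_1\cdots t_b$ in a polynomial of degree at most $d$ which is bounded by $\|c\|_\infty$ on $[-1/d,1/d]^b$. So it has norm at most $C\|c\|_\infty$, and Lemma~\ref{lem:little} applies to $c^{(b)}$. We identify sets with increasing tuples.

(a) Expand using \eqref{eq:gamma}, telescope $\cL^{\otimes j}-\cL'^{\otimes j}$, and fix the sizes of all the sets. Each resulting term is a form $\langle c^{(b)},c^{(b')}\rangle$ applied to a tensor product of submatrices of $\cL$ and $\cL'$ and one submatrix of $\cL-\cL'$.

(b) We have $\sum_Sc_Su^S=y(p(x+u))=\sum_b\frac1{b!}\nabla^bp(0)\big(y((x+u)^{\otimes b})\big)$. The tensor $y((x+u)^{\otimes b})$ is a sum, over partitions of the $b$ positions, of tensor products of $\kappa_1+u,\kappa_2,\dots,\kappa_b$.

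(c) Let $u^1,\dots,u^j\in[-1,1]^\cM$. Expand $\prod_{l<m}(1-\one[A_l\text{ is adjacent to }A_m])$ as a signed sum over graphs $H$ on $[j]$, and fix the sizes of the $A_l$. Each term is some $c^{(b)}$ applied to a tensor product with one factor for each component of $H$. A factor has entries in $[-1,1]$ and is supported on tuples which are connected in $G$. Its slices therefore have boundedly many nonzero entries.
\end{proof}

\section{Correlation rounding in operator norm: proof of Theorem~\ref{thm:round}}\label{s:round}

For $h\in\R^n$ let $W_h(x)=\prod_i(1+h_ix_i)$. Multiplying by $W_h$ amounts to adding an external field. We first prove the theorem for functionals which are defined in all degrees and remain positive under weak external fields. We then reduce to that case.

\subsection{The extremal reweighting}

\begin{proposition}\label{prop:ext}
Let $0<\rho<1/3$. Let $\Lambda$ be a linear functional on all functions on the cube, with $\Lambda(W_h)>0$ whenever $\|h\|_\infty\le3\rho$. Then there is a nonzero nonnegative combination $w$ of these $W_h$ such that $y^*(F)=\Lambda(wF)/\Lambda(w)$ satisfies, for every $a$ and every $q$ of degree at most $a$,
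\[
|y^*(q^2)|\le C(a,\rho)\sum_Sy^*(\partial_Sq)^2 .
\]
\end{proposition}

\begin{proof}
We work in $L^2$ of the uniform measure on the cube. Let $N$ be the noise operator, so that $Nx^S=\rho^{|S|}x^S$ and $Ng(x)=\E_z[g(z)W_{\rho z}(x)]$. Consider the symmetric trilinear form
\[
\Psi(g_1,g_2,g_3)=\Lambda(Ng_1\cdot Ng_2\cdot Ng_3)=\E\big[g_1(z^1)g_2(z^2)g_3(z^3)\,\Lambda(W_{\rho z^1}W_{\rho z^2}W_{\rho z^3})\big].
\]
On the cube, $W_{\rho z^1}W_{\rho z^2}W_{\rho z^3}$ is a positive multiple of some $W_h$ with $\|h\|_\infty\le\tanh(3\operatorname{artanh}\rho)\le3\rho$. Thus $\Psi$ has a strictly positive kernel.

Let $\psi$ maximize $\Psi(\psi,\psi,\psi)$ on the unit sphere, and let $\mu>0$ be the maximum. Replacing $\psi$ by $|\psi|$, we may assume that $\psi\ge0$. We take
\[
w=(N\psi)^3,
\]
which has the required form and satisfies $\Lambda(w)=\mu$.

\emph{Step 1: a spectral gap.} Define a self-adjoint operator $\mathsf H$ by $\langle g,\mathsf Hg'\rangle=\Psi(\psi,g,g')/\mu$. First-order optimality gives $\mathsf H\psi=\psi$. Since the kernel is positive, this forces $\psi>0$. For a unit vector $g\perp\psi$, the cubic form at $\psi\cos t+g\sin t$ equals
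\[
\mu\big(1-\tfrac32t^2+3t^2\langle g,\mathsf Hg\rangle\big)+O(t^3),
\]
so $\langle g,\mathsf Hg\rangle\le1/2$.

For a lower bound, draw $(z^1,z^2,z^3)$ with density proportional to $\psi(z^1)\psi(z^2)\psi(z^3)$ times the kernel of $\Psi$, and let $u=g/\psi$. Then $\E\,u(z^1)^2=\langle g^2/\psi,\mathsf H\psi\rangle=1$ and $\E\,u(z^1)u(z^2)=\langle g,\mathsf Hg\rangle$. The triple is exchangeable and $\E(u(z^1)+u(z^2)+u(z^3))^2\ge0$, so $\langle g,\mathsf Hg\rangle\ge-1/2$. Therefore
\begin{equation}\label{eq:gap}
\|\mathsf H\|_{\op}=1,\qquad\|\mathsf Hg\|\le\tfrac12\|g\|\quad\text{for all }g\perp\psi .
\end{equation}

\emph{Step 2: multiplication operators.} For a function $q$, define $M_qg=N^{-1}(q\cdot Ng)$. By the definition of $\Psi$, the operator $M_q$ may be moved from any argument of $\Psi$ to any other. Hence $\langle g,\mathsf HM_q\psi\rangle=\Psi(\psi,\psi,M_qg)/\mu=\langle\psi,M_qg\rangle$ for all $g$. This gives the first of the following identities, and the other two are immediate from the definitions:
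\begin{equation}\label{eq:inter}
\mathsf HM_q\psi=M_q^*\psi,\qquad y^*(q)=\langle\psi,M_q\psi\rangle,\qquad y^*(q^2)=\langle M_q\psi,\mathsf HM_q\psi\rangle .
\end{equation}

The operator $X_i=M_{x_i}$ acts only on the $i$-th tensor factor of $L^2$, where it sends $1$ to $\rho^{-1}x_i$ and $x_i$ to $\rho$. So $Y_i=X_i^*X_i-X_iX_i^*$ has norm at most $\rho^{-2}$. Expand $M_q^*M_q$ in monomials, and substitute $X_i^*X_i=X_iX_i^*+Y_i$ for each index that occurs on both sides. With $Y_A=\prod_{i\in A}Y_i$, this yields
\begin{equation}\label{eq:order}
M_q^*M_q=\sum_{A\subseteq[n]}M_{\partial_Aq}\,Y_A\,M_{\partial_Aq}^* .
\end{equation}

\emph{Step 3: a Poincar\'e inequality.} Put $V(q)=\|M_q\psi\|^2$. By \eqref{eq:gap} and \eqref{eq:inter}, we always have $\|M_q^*\psi\|^2\le V(q)$. If $y^*(q)=0$, then $M_q\psi\perp\psi$, and the bound improves to $V(q)/4$. In that case \eqref{eq:order} gives
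\[
V(q)\le\tfrac14V(q)+\sum_{A\ne\emptyset}\rho^{-2|A|}V(\partial_Aq).
\]
For general $q$ we have $V(q)=y^*(q)^2+V(q-y^*(q))$, and so
\[
V(q)\le y^*(q)^2+\tfrac43\sum_{A\ne\emptyset}\rho^{-2|A|}V(\partial_Aq).
\]
Induction on the degree now gives $V(q)\le C(a,\rho)\sum_Sy^*(\partial_Sq)^2$, because a set of size at most $a$ has at most $2^a$ subsets. Finally, $|y^*(q^2)|\le V(q)$ by \eqref{eq:gap} and \eqref{eq:inter}.
\end{proof}

\subsection{Passing to Sherali--Adams solutions}

Two points remain. An SA solution is not defined in high degrees, and the reweighting must not spoil the objective. The next lemma deals with both.

\begin{lemma}\label{lem:prep}
In the setting of Theorem~\ref{thm:round}, there are $\rho\in(0,1/3)$ and $\gamma>0$, depending only on $a,\epsilon,\delta$, and a linear functional $\Lambda$ on all functions on the cube, with the following property. For each $h$ with $\|h\|_\infty\le3\rho$, we have $\Lambda(W_h)>0$, and there is a reweighting $y_h$ of $\pE$, of level $\delta n/4$, with
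\[
y_h(f)\le\pE[f]+\epsilon,\qquad\Big|y_h(x^S)-\frac{\Lambda(x^SW_h)}{\Lambda(W_h)}\Big|\le e^{-\gamma n}\quad\text{for }|S|\le2a .
\]
\end{lemma}

\begin{proof}
Put $r=\delta n$, $v=\pE[f]$, $\theta=\epsilon/3$ and $k=\lfloor r/4a\rfloor$.

\emph{Fixing the objective.} Since $\|\hat f\|_1\le1$, the polynomial $f$ is the mean of a random function which is either $0$ or a signed monomial of degree at most $a$. Let $f_1,f_2$ be independent averages of $k$ samples each. Let $w_0(x)=\Pr[f_1(x)\le v+\theta]$, which is a sum of nonnegative $r/4$-juntas. If we draw $f_1$ and then draw its variables from their local distribution, we get a random variable in $[-1,1]$ with mean $v$. Markov's inequality therefore gives $\pE[w_0]\ge\theta/3$. Let $y_\circ$ be the reweighting of $\pE$ by $w_0$.

We have $w_0\cdot(f-v-2\theta)=\E\big[\one[f_1\le v+\theta]\,(f_2-v-2\theta)\big]$, and the integrand is at most $2\cdot\one[f_2-f_1>\theta]$. Average the integrand over the $2^k$ ways of exchanging corresponding samples between $f_1$ and $f_2$. The result is an $r/2$-junta which, by Hoeffding's inequality, is pointwise at most $2e^{-k\theta^2/8}$. Hence every nonnegative $r/2$-junta $W$ satisfies
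\begin{equation}\label{eq:obj}
y_\circ\big((f-v-2\theta)W\big)\le\frac6\theta\,e^{-k\theta^2/8}\max W .
\end{equation}

\emph{Extending to all degrees.} Put $\alpha=\delta/8$, $\tau=\theta^2\delta/100a$ and $\rho=\tau\alpha/3$. Let $U$ contain each $i\in[n]$ independently with probability $\alpha$. Let $x^{(U)}$ have coordinates $x_i/\alpha$ for $i\in U$ and $0$ otherwise. For multilinear $F$, set
\[
\Lambda(F)=\E_U\big[\one_{|U|\le r/2}\;y_\circ(F(x^{(U)}))\big],\qquad
y_h(F)=\frac{\E_U\big[\one_{|U|\le r/2}\;y_\circ(F(x)\,W_h(x^{(U)}))\big]}{\Lambda(W_h)} .
\]
When $|U|\le r/2$, the function $W_h(x^{(U)})$ is an $r/2$-junta with values in $[e^{-\tau n},e^{\tau n}]$. Since $\Pr[|U|\le r/2]\ge3/4$, we get $\Lambda(W_h)\ge e^{-\tau n}/2$. Also, $y_h$ is a reweighting of $\pE$ of level $r/4$. By \eqref{eq:obj}, for large $n$,
\[
y_h(f)\le v+2\theta+\tfrac{12}\theta\,e^{2\tau n-k\theta^2/8}\le v+\epsilon .
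\]

It remains to compare $\Lambda(x^SW_h)$ with $\Lambda(W_h)\,y_h(x^S)$. Condition on $U_0=U\setminus S$. If $|U_0|\le r/2-2a$, the size cutoff is inactive, and averaging over $U\cap S$ gives
$y_\circ\big(\prod_{i\in S}(x_i+h_i)\cdot W_h(x^{(U_0)})\big)$ in both expressions. By the Chernoff bound, the other values of $U_0$ have total probability at most $e^{-\alpha n/3}$, and for them both integrands are $O(e^{\tau n})$. After dividing by $\Lambda(W_h)$, the difference is $O(e^{2\tau n-\alpha n/3})$, which is exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Apply Proposition~\ref{prop:ext} to the functional $\Lambda$ of Lemma~\ref{lem:prep}. The resulting $y^*$ is a convex combination of the functionals $\Lambda(\,\cdot\,W_h)/\Lambda(W_h)$. Let $y$ be the same convex combination of the $y_h$. It is a reweighting of $\pE$ of level $\delta n/4$, and $y(f)\le\pE[f]+\epsilon$.

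Let $\cK^*$ and $\cK$ be the cumulant matrices of $y^*$ and $y$. By Lemma~\ref{lem:wick} and Proposition~\ref{prop:ext}, $\|\Gamma[\cK^*]\|_{\op}\le C(a,\rho)$. The matrices $\Gamma[\cK]$ and $\Gamma[\cK^*]$ have $n^{O(a)}$ entries, and each entry is a fixed polynomial in moments of degree at most $2a$. These moments agree up to $e^{-\gamma n}$, so $\|\Gamma[\cK]\|_{\op}$ is bounded too.

Finally, for $b,b'\ge1$, the submatrix of $\Gamma[\cK]$ with $|S|=b$ and $|T|=b'$ is the corresponding submatrix of $\cK$ plus the terms of \eqref{eq:gamma} with $j\ge2$. Those terms involve only submatrices of $\cK$ indexed by smaller sets. Induction on $b$ bounds $\|\cK\|_{\op}$.
\end{proof}

\section{From Sherali--Adams to sum-of-squares: proof of Theorem~\ref{thm:main}}\label{s:main}

We prove the following dual statement.

\begin{theorem}\label{thm:dual}
Fix $d\ge1$ and $\epsilon,\delta\in(0,1)$, and let $n$ be large. Suppose $f=\|p\|^2$ on the cube, where $\deg p\le d$, and suppose $\|\hat f\|_1\le1$. Then $\pE[f]\ge-5\epsilon$ for every level-$\delta n$ SA pseudo-expectation $\pE$.
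\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:dual}]
The SOS pseudo-expectations form a compact convex set. If $\pE$ is at $\ell_\infty$ distance more than $\epsilon$ from it, there is $g$ of degree at most $2d$, with $\|\hat g\|_1=1$, such that $\pE[g]>v+\epsilon$. Here $v\in[-1,1]$ is the SOS maximum of $g$. The uniform distribution is strictly feasible, so by semidefinite duality $v-g$ is a sum of squares of polynomials of degree at most $d$. Then $f=(v-g)/2$ contradicts Theorem~\ref{thm:dual}, applied with $\epsilon/10$.
\end{proof}

The plan for Theorem~\ref{thm:dual} is as follows. After Theorem~\ref{thm:round}, the large cumulants lie on a graph of bounded degree. The remaining cumulants are individually tiny, but together they can make squares negative (Remark~\ref{rem:sk}). We delete them, which hardly changes the value of $f$ because $\|\hat f\|_1\le1$. What is left factorizes over distant clusters of variables. On a single cluster, positivity follows from the SA constraints.

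Suppose, for a contradiction, that Theorem~\ref{thm:dual} fails for infinitely many $n$, and fix a counterexample for each. All objects below depend on $n$. Constants $C$ depend only on $d,\epsilon,\delta$. We write $\lim_n$ for the limit along a fixed nonprincipal ultrafilter on these $n$. We write $o_R(1)$ for a quantity $e(R,n)$ with $\lim_{R\to\infty}\lim_n|e(R,n)|=0$.

\subsection{The graph of large cumulants}

Theorem~\ref{thm:round} with $a=2d$ gives an SA pseudo-expectation $y$ of level $\delta n/4$, with $y(f)\le-4\epsilon$ and $\|\cK\|_{\op}\le C$.

Write \eqref{eq:bool} as $\kappa_b^{=}=\cB_b(\kappa)$, where $\kappa_b^=$ is the restriction of $\kappa_b$ to tuples whose first two indices agree. The expression $\cB_b$ involves only $\kappa_1,\dots,\kappa_{b-1}$. The tensor with entries $\Theta(i,\mathbf j')\Theta'(i,\mathbf j'')$ at $(i,i,\mathbf j',\mathbf j'')$ has $\diamond$-norm at most $\dn\Theta\dn{\Theta'}$. So $\cB_b$ is bounded and Lipschitz on $\diamond$-bounded sets. Moreover, any symmetric tensor of order $b$ satisfies
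\begin{equation}\label{eq:split}
\dn\Theta\le\dn{\Theta^{\ne}}+b^2\dn{\Theta^=},
\end{equation}
where $\Theta^{\ne}$ is its restriction to tuples of distinct indices. The columns $\cK e_{\{i\}}$ have bounded norm, so $\dn{\kappa_b^{\ne}}\le C$. Induction on $b$ then gives
\begin{equation}\label{eq:slices}
\dn{\kappa_b}\le C\qquad(1\le b\le2d).
\end{equation}
We write $\dn\kappa$ for $\max_{b\le2d}\dn{\kappa_b}$.

For an integer $R\ge1$, join $i$ and $j$ if they both occur in a tuple of length at most $2d$ whose cumulant has absolute value at least $2^{-R}$. Let $G_R$ join all pairs at distance at most $2^R$ in this graph. These graphs have three properties.
\begin{itemize}
\item They increase with $R$, and two steps in $G_R$ can be replaced by one step in $G_{R+1}$.
\item By \eqref{eq:slices}, the degree of $G_R$ is bounded independently of $n$.
\item Let $\kappa^R$ be the restriction of $\kappa$ to tuples that form a clique in $G_R$. Then all entries of $\kappa-\kappa^R$ are at most $2^{-R}$ in absolute value.
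\end{itemize}
In general $\dn{\kappa-\kappa^R}$ is not small. We can, however, arrange that the $\kappa^R$ are close to each other.

\begin{lemma}\label{lem:egorov}
We may modify $y$, keeping the graphs $G_R$ and the other properties above, so that $y(f)\le-2\epsilon$ and
\begin{equation}\label{eq:cauchy}
\eta(Q):=\sup_{R\ge Q}\lim_n\dn{\kappa^R-\kappa^Q}\longrightarrow0\qquad\text{as }Q\to\infty .
\end{equation}
\end{lemma}
\begin{proof}
Let $w_i=\sum_{S\ni i}|\hat f(S)|$, so that $\sum_iw_i\le2d$. Let $t_i(R)=\sum_{b\le2d}\|\kappa_b^R(i,\cdot)\|_2^2$, which is nondecreasing in $R$ and bounded by $C$. The sequence $\lim_n\sum_iw_it_i(R)$ increases to a finite limit. Choose $R_1<R_2<\cdots$ so that its value at $R_k$ is within $\epsilon4^{-k}$ of that limit.

For each $n$, let $m=m(n)\le n$ be the largest integer such that
\[
\sum_iw_i\big(t_i(R_m)-t_i(R_k)\big)\le2\epsilon4^{-k}\qquad\text{for all }k\le m .
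\]
Then $\lim_nm(n)=\infty$. Call $i$ \emph{bad} if $t_i(R_m)-t_i(R_k)>2^{-k}$ for some $k\le m$. By Markov's inequality, the bad indices have total weight at most $2\epsilon$.

Replace the bad variables by independent uniform signs; that is, set $y(x^S)=0$ whenever $S$ contains a bad index. This preserves the SA constraints and changes $y(f)$ by at most $2\epsilon$. Cumulants of good indices are unchanged. A cumulant involving a bad index becomes $0$ unless all its indices are equal. So all the earlier bounds persist. If $k\le m$ and $R_k\le Q\le R\le R_m$, then $\dn{\kappa^R-\kappa^Q}^2\le2^{-k}$. This gives \eqref{eq:cauchy}.
\end{proof}

\subsection{Deleting the small cumulants}

Let $y^Q$ be the linear functional on polynomials of degree at most $2d$ whose cumulants on \emph{distinct} indices are given by $\kappa^Q$. Explicitly, $y^Q(x^S)=\sum_\pi\prod_{A\in\pi}\kappa^Q(A)$, summed over partitions $\pi$ of $S$. Each moment changes by at most $C2^{-Q}$, so
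\begin{equation}\label{eq:value}
|y^Q(f)-y(f)|\le C2^{-Q}.
\end{equation}
Let $\bar\kappa^Q$ be the full cumulant tensors of $y^Q$. On repeated indices they are determined by \eqref{eq:bool}, and may differ from $\kappa^Q$.

\begin{lemma}\label{lem:bool}
We have $\dn{\bar\kappa^Q}\le C$ and $\dn{\bar\kappa^Q-\kappa^Q}=o_Q(1)$.
\end{lemma}
\begin{proof}
The first bound follows as in \eqref{eq:slices}. For the second, we use induction on the order $b$. By \eqref{eq:split}, it suffices to consider tuples whose first two indices agree. On these, the induction hypothesis shows that $(\bar\kappa_b^Q)^==\cB_b(\bar\kappa^Q)$ is within $o_Q(1)$ of $\cB_b(\kappa^Q)$.

The tensor $\cB_b(\kappa^Q)$ is supported on cliques of $G_{Q+1}$. On such cliques, \eqref{eq:bool} gives $(\kappa_b^{Q+1})^==\cB_b(\kappa^{Q+1})$. Therefore
\[
\dn{\cB_b(\kappa^Q)-(\kappa_b^{Q+1})^=}\le\dn{\cB_b(\kappa^Q)-\cB_b(\kappa^{Q+1})}\le C\dn{\kappa^{Q+1}-\kappa^Q}.
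\]
The claim now follows from \eqref{eq:cauchy}.
\end{proof}

From now on, cumulant matrices are indexed by nonempty sets of size at most $d$. Let $\cK$, $\cK^R$ and $\bar\cK^R$ be the matrices built from $\kappa$, $\kappa^R$ and $\bar\kappa^R$. Their $\diamond$-norms, and those of their differences, are at most $C$ times the corresponding norms of the tensors. Fix a constant $K\ge\max(1,\|\cK\|_{\op})$.

\subsection{Restoring the operator norm}

Deleting entries may increase the operator norm, so $\|\cK^R\|_{\op}$ need not be bounded uniformly in $R$. The next lemma shows that the new eigenvalues are negligible. We will use it twice.

\begin{lemma}\label{lem:spec}
Let $M_R$ be symmetric matrices on a common index set, and let $0<b<b'$. Suppose that:
\begin{enumerate}
\item[(i)] the columns of $M_R$ have at most $D_R$ nonzero entries, with $D_R$ independent of $n$;
\item[(ii)] $\zeta(Q):=\sup_{R\ge Q}\lim_n\max_A\|(M_R-M_Q)e_A\|\to0$ as $Q\to\infty$;
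\item[(iii)] for each fixed $\sigma$, all principal submatrices of $M_R$ with at most $\sigma$ rows have norm at most $b+o_R(1)$.
\end{enumerate}
Let $\Pi_R$ be the spectral projection of $M_R$ onto eigenvalues of absolute value at least $b'$. Then
$\max_A\|\Pi_RM_Re_A\|=o_R(1)$.
\end{lemma}
\begin{proof}
Let
\[
\beta=\sup_\sigma\ \limsup_{R\to\infty}\ \lim_n\ \max_v\|\Pi_RM_Rv\|,
\]
where $v$ ranges over unit vectors with at most $\sigma$ nonzero entries. Fix $\sigma$ and $Q$, take such a $v$, and put $v'=M_Qv$. This vector has at most $\sigma D_Q$ nonzero entries. Uniformly in $v$, we have $\|M_Rv-v'\|\le\nu$, where $\nu=\sqrt\sigma\,\zeta(Q)+o_R(1)$. Applying (iii) to the first term of
\[
\|v'\|^2=\langle v',M_Rv\rangle+\langle v',v'-M_Rv\rangle
\]
gives $\|v'\|\le b+\nu+o_R(1)$. Now $\|\Pi_RM_Rv\|\le\nu+\|\Pi_Rv'\|$, so letting $Q\to\infty$ shows that $\beta\le b$. Since $v'$ is itself sparse, we also have
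\[
\|\Pi_Rv'\|\le\|\Pi_RM_Rv'\|/b'\le(\beta+o_R(1))\,\|v'\|/b'.
\]
Letting $Q\to\infty$ again gives $\beta\le\beta b/b'$. Hence $\beta=0$.
\end{proof}

\begin{lemma}\label{lem:clip}
For each $R$ there are an integer $R^+$, independent of $n$, and a symmetric matrix $\cL^R$ such that
\[
\|\cL^R\|_{\op}\le K+2,\qquad\dn{\cL^R-\cK^R}=o_R(1),
\]
and $\cL^R(A,B)=0$ unless $A\cup B$ is a clique in $G_{R^+}$.
\end{lemma}
\begin{proof}
The matrix $\cK^R$ has bounded entries and boundedly many nonzero entries per column. So $\|\cK^R\|_{\op}\le B_R$ for some $B_R\ge1$ independent of $n$. Choose a polynomial $g_R$ which is within $1/(RB_R)$ of $\min(1,(K+1)/|t|)$ on $[-B_R,B_R]$, and put $\cL^R=\cK^Rg_R(\cK^R)$. The operator norm bound is immediate. A nonzero entry $\cL^R(A,B)$ requires a chain from $A$ to $B$, of length between $1$ and $1+\deg g_R$, in which the union of consecutive sets is a clique of $G_R$. This gives $R^+$.

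Lemma~\ref{lem:spec} applies to $M_R=\cK^R$ with $b=K$ and $b'=K+1$. Indeed, (ii) follows from \eqref{eq:cauchy}, and (iii) holds because $\cK^R$ is entrywise within $2^{-R}$ of $\cK$. By functional calculus,
\[
\|(\cK^R-\cL^R)e_A\|\le\|\Pi_R\cK^Re_A\|+\|\cK^Re_A\|/R .
\]
The second term contributes at most $C/R$ to the $\diamond$-norm. For the first, fix $Q$. A vertex $i$ lies in at most $C_Q$ cliques of $G_Q$, and $\cK^Qe_A=0$ if $A$ is not such a clique. So
\[
\sum_{A\ni i}\|\Pi_R\cK^Re_A\|^2\le C_Q\max_A\|\Pi_R\cK^Re_A\|^2+\dn{\cK^R-\cK^Q}^2 .
\]
Let $n$, then $R$, then $Q$ tend to infinity.
\end{proof}

\subsection{Positivity}

\begin{proposition}\label{prop:pos}
Let $c=(c_S)_{|S|\le d}$ be a family of vectors which may depend on $n$ but not on $R$, with $\|c\|_\infty\le1$. Then
\[
\liminf_{R\to\infty}\ \lim_n\ \langle c,\Gamma[\cL^R]c\rangle\ge0 .
\]
\end{proposition}

\begin{proof}
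Write $\Gamma=\Gamma[\cL^R]$. By \eqref{eq:gamma} and Lemma~\ref{lem:clip}, $\|\Gamma\|_{\op}\le b$ for a constant $b$ independent of $R$. Fix $\xi\in(0,1)$.

\emph{Step 1: separating scales.} Let
\[
\omega(s)=\lim_n\sum_S\|c_S\|^2\cdot\#\{\text{pairs in $S$ that are adjacent in }G_s\}.
\]
This is nondecreasing in $s$ and at most $d^2$. Fix $s$ such that $\omega(t)-\omega(s)\le\xi^2$ for all $t\ge s$. Given $R$, put $t=\max(s,R^+)+2$.

Call $S$ \emph{stable} if each pair in $S$ that is adjacent in $G_t$ is already adjacent in $G_s$. Then
\begin{equation}\label{eq:unstable}
\lim_n\sum_{S\text{ unstable}}\|c_S\|^2\le\xi^2 .
\end{equation}
On a stable set, $G_s$-adjacency is transitive. So a stable set splits uniquely into \emph{clusters}, which are cliques of $G_s$ and are pairwise non-adjacent in $G_t$. Let $c'$ be the restriction of $c$ to stable sets.

\emph{Step 2: factorization.} Let $S$ and $T$ be stable, and consider a nonzero term in the sum defining $\Gamma(S,T)$. Each of its blocks meets both $S$ and $T$, and is a clique of $G_{R^+}$. Link a cluster of $S$ to a cluster of $T$ if some block meets both. Every cluster is linked to at least one cluster on the other side. Two clusters linked to the same cluster are within three steps of each other in $G_{t-2}$. They are then adjacent in $G_t$, and so they coincide.

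The links therefore form a perfect matching, and each block lies inside one matched pair. Summing over the terms with a given matching, we find that $\Gamma(S,T)=0$ unless $S$ and $T$ have the same number $j$ of clusters. If these clusters are $A_1,\dots,A_j$ and $B_1,\dots,B_j$, then
\[
\Gamma(S,T)=\sum_{\pi\in\mathfrak S_j}\prod_{l=1}^j\Gamma(A_l,B_{\pi(l)}).
\]

Let $\cM$ be the set of nonempty cliques of $G_s$ of size at most $d$, and let $\Gamma_1$ be the principal submatrix of $\Gamma$ on $\cM$. Let $c_j$ be the restriction of $\Delta_jc$ to tuples in $\cM^j$ that are pairwise non-adjacent in $G_s$. Define $c_j'$ in the same way with $G_t$ in place of $G_s$. The factorization says that
\[
\langle c',\Gamma c'\rangle=\sum_{j=0}^d\frac1{j!}\langle c_j',\Gamma_1^{\otimes j}c_j'\rangle .
\]
A tuple on which $c_j$ and $c_j'$ differ has an unstable union, and this union determines the tuple up to order. Using \eqref{eq:unstable} and $\|\Gamma\|_{\op}\le b$, we may replace $c'$ by $c$ and $c_j'$ by $c_j$:
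\begin{equation}\label{eq:fact}
\lim_n\Big|\langle c,\Gamma c\rangle-\sum_{j=0}^d\frac1{j!}\langle c_j,\Gamma_1^{\otimes j}c_j\rangle\Big|\le C\xi .
\end{equation}
The constant here does not depend on $s$ or $R$. This is the step for which we need the operator norm bound of Theorem~\ref{thm:round}.

\emph{Step 3: one cluster.} Write $\Gamma_1=\Gamma_+-\Gamma_-$ in terms of its positive and negative parts. We claim that
\begin{equation}\label{eq:neg}
\max_{A\in\cM}\|\Gamma_-e_A\|=o_R(1).
\end{equation}
We check the hypotheses of Lemma~\ref{lem:spec} for $M_R=\Gamma_1-bI$.

For (i), an entry $\Gamma(A,B)$ vanishes unless every element of $B$ is adjacent in $G_{R^+}$ to an element of $A$. For (ii), the vector $\Delta_je_A$ is a sum of boundedly many product basis vectors. So \eqref{eq:gamma} gives
\[
\|(\Gamma[\cL^R]-\Gamma[\cL^Q])e_A\|\le C\dn{\cL^R-\cL^Q},
\]
and (ii) follows from \eqref{eq:cauchy} and Lemma~\ref{lem:clip}. For (iii), $\cL^R$ is entrywise within $o_R(1)$ of $\cK$, and so $\Gamma$ is entrywise within $o_R(1)$ of $\Gamma[\cK]$. By Lemma~\ref{lem:wick}, principal submatrices of $\Gamma[\cK]$ of bounded size are positive semidefinite. Those of $\Gamma_1$ therefore have spectrum in $[-o_R(1),b]$, which gives (iii).

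Take $b'=b+\theta$ with $\theta>0$. Then $\Pi_R$ projects onto the eigenvalues $\lambda\le-\theta$ of $\Gamma_1$, and these satisfy $|\lambda|\le|\lambda-b|$. Hence $\|\Gamma_-e_A\|\le\theta+\|\Pi_RM_Re_A\|\le\theta+o_R(1)$. As $\theta$ is arbitrary, \eqref{eq:neg} follows.

\emph{Step 4: many clusters.} By Lemma~\ref{lem:flat}(c), the multilinear map $c_j$ is bounded on $[-1,1]^\cM$ by a constant $C_s$ which depends on $s$ but not on $R$. The columns of $\Gamma_1$ and $\Gamma_+$ have norm at most $b$. Telescope $\Gamma_1^{\otimes j}-\Gamma_+^{\otimes j}$, and apply Lemma~\ref{lem:little} with $I=\cM$ to the $2j$-linear form $\langle c_j,c_j\rangle$. This gives
\[
\big|\langle c_j,(\Gamma_1^{\otimes j}-\Gamma_+^{\otimes j})c_j\rangle\big|\le CC_s^2\max_A\|\Gamma_-e_A\|=o_R(1).
\]
Since $\Gamma_+^{\otimes j}\succeq0$, it follows from \eqref{eq:fact} that $\liminf_R\lim_n\langle c,\Gamma c\rangle\ge-C\xi$. Now let $\xi\to0$.
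\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Fix $Q$ and put $c_S=y^Q(\partial_Sp)$. On the cube, $\|p\|^2=f\le1$. So $\|c\|_\infty\le C$ by Lemmas~\ref{lem:flat}(b) and~\ref{lem:bool}. By Lemma~\ref{lem:wick}, $y^Q(f)=\langle c,\Gamma[\bar\cK^Q]c\rangle$. For $R\ge Q$, inequality \eqref{eq:value} and Lemma~\ref{lem:flat}(a) give
\[
y(f)\ge\langle c,\Gamma[\cL^R]c\rangle-C\big(2^{-Q}+\dn{\bar\cK^Q-\cK^Q}+\dn{\cK^Q-\cK^R}+\dn{\cK^R-\cL^R}\big).
\]
Take $\lim_n$ and then let $R\to\infty$. By Proposition~\ref{prop:pos}, Lemma~\ref{lem:clip} and \eqref{eq:cauchy},
\[
\lim_ny(f)\ge-C\big(2^{-Q}+\lim_n\dn{\bar\cK^Q-\cK^Q}+\eta(Q)\big).
\]
By Lemmas~\ref{lem:egorov} and~\ref{lem:bool}, the right side tends to $0$ as $Q\to\infty$. This contradicts $y(f)\le-2\epsilon$.
\end{proof}

\section{Consequences for CSPs and free energies: proof of Corollary~\ref{cor:main}}\label{s:cons}

In each part it suffices to prove the inequality with $r=\lfloor\delta n\rfloor$ and error $\epsilon$ (respectively $\epsilon n$), for all fixed $\epsilon,\delta$ and all large $n$. We may then let $\epsilon$ and $\delta$ tend to $0$ slowly.

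\subsection{Constraint satisfaction}
A MAX-$k$-CSP instance $I$ is a convex combination of $k$-juntas $\Sigma^n\to[0,1]$. The value $\SA_r(I)$ is its maximum over consistent local distributions on sets of $r$ variables. The value $\SOS_{2d}(I)$ is its maximum over normalized linear functionals on the span of $2d$-juntas which are nonnegative on squares of linear combinations of $d$-juntas.

Choose an injection $\iota:\Sigma\to\{\pm1\}^\ell$ with a left inverse $\pi$. Applying $\iota$ to each variable turns an optimal SA solution into a Boolean SA solution of level $r$ on $\ell n$ variables. By Theorem~\ref{thm:main}, this is entrywise within $2^{-k\ell}\epsilon$ of a Boolean SOS solution of degree $2d\ell$. Applying $\pi$ gives an SOS solution of degree $2d$ over $\Sigma$. Each constraint composed with $\pi$ is a $[0,1]$-valued function of $k\ell$ bits, so its value changes by at most $\epsilon$. This proves (a).

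\subsection{Free energies}
We use the pseudo-entropy of Risteski \cite{Ris}, as in \cite{JKR}:
\[
\tilde H_s=\min_{|S|\le s}\Big[H(x_S)+\sum_iH(x_i\mid x_S)\Big].
\]
It depends only on marginals of $s+1$ variables, is nonincreasing in $s$, and is at least the entropy when the marginals come from a true distribution. Let $\F_{\SA,r}$ be the maximum of $\sum_{i<j}J_{ij}\pE[x_ix_j]+\tilde H_{r-1}$ over level-$r$ SA solutions. A degree-$2d$ SOS solution has true marginals on $d$ variables, so we may define $\F_{\SOS,2d}$ in the same way using $\tilde H_{d-1}$. Both are upper bounds on $\F$.

Take an optimal SA solution. Replacing $\tilde H_{r-1}$ by $\tilde H_{d-1}$ can only increase its value. Now apply Theorem~\ref{thm:main} with accuracy $\epsilon'$. The energy changes by at most $B\epsilon'n$. Each of the $n+1$ terms in $\tilde H_{d-1}$ is a uniformly continuous function of at most $2^d$ moments. So the total change is at most $\epsilon n$ if $\epsilon'$ is small enough. This proves (b). \qed

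\begin{remark}[The normalization is needed]\label{rem:sk}
The Sherrington--Kirkpatrick model shows that $\|\hat f\|_1$ cannot be replaced by $\max|f|$ in Theorem~\ref{thm:dual}; compare \cite[Observation 1.5]{HST}. Let $J$ be symmetric, with zero diagonal and independent entries $\pm n^{-1/2}$. With high probability $\|J\|_{\op}\le3$. By a union bound, with high probability all principal submatrices $J_V$ with $|V|\le\delta n$ have norm at most $\gamma=O(\sqrt{\delta\log(e/\delta)})$.

The signs of Gaussian vectors with covariances $I+J_V/\gamma$ form a level-$\delta n$ SA solution, and it has $\pE[x^\top Jx]\ge2(n-1)/\pi\gamma$. The function $f=(3n-x^\top Jx)/6n$ is a sum of squares of linear forms and takes values in $[0,1]$. Yet $\pE[f]\le-1$ once $\delta$ is small and $n$ is large.
\end{remark}

\section{Conclusion}

Correlation rounding turns a Sherali--Adams solution of linear level into a product distribution, which is accurate in the mean-field regime. We have shown that a stronger form of it leads to a sum-of-squares solution of any constant degree, which is accurate on every CSP instance. Three questions remain open.

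\begin{enumerate}
\item Our proof allows the SOS degree to grow slowly with $n$, but no further. Can it be linear? That is, given $\epsilon$ and $\delta$, is there $\delta'>0$ such that $\delta n$ rounds of SA match degree-$\delta'n$ SOS to within $\epsilon$ on every sparse CSP?
\item For fixed $d$ and $\epsilon$, what explicit number of rounds suffices in Theorem~\ref{thm:main}? The lower bound of \cite{CMM} shows that it must be at least a power of $n$.
\item What is the best dependence of $K$ on $a$ and $\delta$ in Theorem~\ref{thm:round}? Steps 1 and 2 of Proposition~\ref{prop:ext} place no restriction on the degree, so they may also be useful for the first question.
\end{enumerate}

\end{document}
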